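# Sharp large deviation bounds at all temperatures for the skew-detailed-balance lifted Curie–Weiss dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The lifted single-spin-flip chain of Turitsyn, Chertkov and Vucelja is known to accelerate the magnetization of the Curie–Weiss model. We study its large deviations in the full space of the $2^N$ configurations. The largest constant $\kappa_N$ such that the Level 2 rate function dominates $\kappa_N$ times the relative entropy is shown to be $\frac12\min\{1,Np(0)\}(1+o(1))$, uniformly over all temperatures, where $p(0)$ is the equilibrium probability of zero magnetization. At criticality it tends to its infinite-temperature value $1/2$, while its detailed-balance counterpart is at most of order $N^{-1/2}$. The same constant governs a Chernoff bound valid for every observable and every finite time. We also compute explicitly, at order $N$, the Level 2 rate function of the magnetization for continuous positive densities.

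## I. Introduction

A Monte-Carlo computation replaces the equilibrium average $\pi(O)$ of an observable by its average along a Markov trajectory,

$$\mathcal O_T=\frac1T\int_0^T O(C(t))\,\mathrm dt .\tag{1}$$

Under detailed balance, the time needed for an accurate estimate diverges at a critical point; for the Curie–Weiss model this is understood in detail [1,2]. Lifting [3,4] attaches a direction $\sigma=\pm$ to the configuration in order to make the motion persistent. In the skew-detailed-balance chain of Turitsyn, Chertkov and Vucelja [5], spins can only be raised in one copy and only be lowered in the other. For the Metropolis version, Bierkens and Roberts [6] proved that the critical magnetization then moves on a time scale shorter by a factor $N^{3/4}$.

Monthus [7] analyzed the large deviations of this algorithm for observables of the magnetization. She wrote the Level 2.5 rate function of the lifted magnetization chain, but did not contract it to Level 2, which concerns the empirical density alone. She obtained Level 2 for an effective run-and-tumble process, and found that its difference with an effective diffusion has no definite sign.

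Several general tools are also available. A Level 2 rate function always dominates that of the symmetrized chain [8,9], but this bound retains the critical slowing down. Superfluous switching is known to be harmful for asymptotic variances [10] and for the rate function of the one-dimensional zig-zag process [11]. Recent work on lifted chains concerns variances, relaxation times and Kemeny times [12–15], and $L^2$ methods give Bernstein inequalities for non-reversible processes [16,17]. Entropy is more delicate, since the zig-zag process has no exponential entropy decay even for a Gaussian target [18].

In this paper we compare the Level 2 rate function $I^{SDB}$ of the full spin dynamics with the relative entropy $H(\rho|\pi)$, which is the rate function of independent sampling. The main result is

$$\kappa_N\equiv\inf_{\rho\ne\pi}\frac{I^{SDB}(\rho)}{H(\rho|\pi)}=\frac{1+o(1)}2\,\min\{1,Np(0)\},\tag{2}$$

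uniformly over all inverse temperatures $\beta\ge0$. It comes with a finite-time version: up to a prefactor smaller than $4$, every time average (1) obeys the Chernoff bound of $(1-o(1))\kappa_NT$ independent samples. At criticality, Eq. (2) improves the bound given by symmetrization by a factor at least of order $\sqrt N$, and it is sharp including the constant.

Section II fixes the notation. Section III gives a variational formula for $I^{SDB}$ and its consequence at finite time. Section IV solves this formula at order $N$ for the magnetization. Section V contains the precise statement and the proof of Eq. (2), and Section VI concludes. Three appendices contain the supporting computations.

## II. Reminder on the Curie–Weiss model and its two dynamics

### A. Equilibrium distribution

The number $N$ of spins is even and the coupling is unity, so that $\beta_c=1$. A configuration $C=(S_1,\dots,S_N)$ with magnetization $M=\sum_iS_i$ has probability $\pi(C)=Z^{-1}e^{\beta M^2/2N}$. We write $p(M)$ for the law of $M$, and sums over $M$ run over even integers. The effective potential for $m=M/N$ is

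$$V(m)=\tfrac{1+m}2\ln(1+m)+\tfrac{1-m}2\ln(1-m)-\tfrac\beta2m^2 .$$

### B. Detailed-balance and skew-detailed-balance chains

We use the rates of [7]. In the detailed-balance chain, spin $i$ flips at rate $e^{-\beta S_iM/N}$. The total rates for raising and lowering $M$ are

$$W^\pm(M)=Nw^\pm(M/N),\qquad w^\pm(m)=\tfrac{1\mp m}2e^{\pm\beta m}.$$

Their difference is

$$D(M)\equiv W^-(M)-W^+(M)=Nd(M/N),\qquad d(m)=m\cosh\beta m-\sinh\beta m .$$

The switching rates are $\Gamma^\pm=\max(\pm D,0)$. If $C^i$ denotes $C$ with spin $i$ flipped, the lifted chain has the generator

$$Lu(C,\sigma)=e^{\sigma\beta M/N}\sum_{i:S_i=-\sigma}[u(C^i,\sigma)-u(C,\sigma)]+\Gamma^\sigma(M)[u(C,-\sigma)-u(C,\sigma)].$$

It is irreducible, as one sees by passing through the two fully aligned configurations. Its steady state is $\pi/2$ on each copy, and $\langle\cdot,\cdot\rangle$ is the corresponding scalar product. The adjoint $L^*$ is $L$ with the two copies exchanged. In the steady state, the lifted chain flips half as many spins per unit time as the detailed-balance chain. Its escape rate in either copy is

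$$W\equiv W^\sigma+\Gamma^\sigma=\max(W^+,W^-)\ge\tfrac N2e^{-\beta}.\tag{3}$$

A link $e=(C,C')$ joins $C$, of magnetization $M$, to a configuration $C'$ obtained by raising one spin. Its conductance is $k_e=\pi(C)e^{\beta M/N}=\pi(C')e^{-\beta(M+2)/N}$. The total conductance between $M$ and $M+2$ is

$$c(M+1)=p(M)W^+(M)=p(M+2)W^-(M+2).$$

The function $c$ is even, vanishes at $\pm(N+1)$, and satisfies

$$p(M)D(M)=c(M-1)-c(M+1).\tag{4}$$

Let $M_*$ be the largest even $M\ge0$ with $D(M)\le0$. Since $d(m)$ has the sign of $m-\tanh\beta m$, we have $D\le0$ on $[0,M_*]$ and $D>0$ beyond. Thus $c$ is maximal at $M_*+1$, and $M_*=0$ when $\beta\le1$.

### C. Large deviations at Levels 2 and 1

The empirical measure of a finite irreducible chain with generator $L$ satisfies a large deviation principle with the convex rate function $\hat\rho\mapsto\sup_{u>0}\hat\rho(-Lu/u)$ [19]. We denote by $I^{SDB}(\rho)$ its contraction to the empirical distribution $\rho$ of the spins. With $f=\rho/\pi$, the detailed-balance counterpart and the relative entropy are

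$$I^{DB}(\rho)=\sum_ek_e\big(\sqrt{f(C')}-\sqrt{f(C)}\big)^2,\qquad H(\rho|\pi)=\pi(f\ln f).$$

The scaled cumulant generating function of (1) is $\mu(k)=\max_\rho[k\rho(O)-I^{SDB}(\rho)]$. If $\pi(O)=0$, the asymptotic variance is

$$\mathcal V(O)=\mu''(0)=2\langle O,v\rangle,\qquad\text{where }-Lv=O .\tag{5}$$

## III. Level 2 for the lifted chain at finite size

### A. Variational formula involving a single function

For a function $h(C)$, define

$$F(\rho,h)=\rho(W)-\sum_ek_e\sqrt{f(C)f(C')}\,e^{h(C')-h(C)}-\tfrac12\rho\big(\Gamma^+e^{-2h}+\Gamma^-e^{2h}\big).\tag{6}$$

This functional is concave in $h$. It is convex and homogeneous of degree one in $\rho$.

**Proposition 1.** $I^{SDB}(\rho)=\sup_hF(\rho,h)$.

*Proof.* Time reversal preserves the empirical measure and exchanges the dynamics of the two copies. The rate function of $(\rho^+,\rho^-)$ is therefore symmetric. By convexity, its minimum at fixed $\rho^++\rho^-=\rho$ is attained at $\rho^\pm=\rho/2$. At this point, writing $u=e^{\alpha(C)+\sigma h(C)}$, the quantity $\hat\rho(-Lu/u)$ is given by (6) with $\sqrt{f(C)f(C')}$ replaced by

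$$\tfrac12\big[f(C)e^{\alpha(C')-\alpha(C)}+f(C')e^{\alpha(C)-\alpha(C')}\big].$$

This is at least $\sqrt{f(C)f(C')}$. Equality is approached on all links at once by taking $e^{\alpha}=\sqrt{f+\epsilon}$ with $\epsilon\to0$. ∎

The proof uses only irreducibility and skew detailed balance, so it also applies to the closed dynamics of $(M,\sigma)$. The choice $h=0$ gives $I^{SDB}\ge\frac12I^{DB}$, which is the symmetrization bound [8,9]. Adding a rate $\gamma(C)\ge0$ to both switching rates adds $\rho(\gamma(1-\cosh2h))\le0$ to $F$. The rates of [5] therefore maximize the whole Level 2 rate function, in analogy with [10,11].

### B. Consequence for finite times

**Proposition 2.** Let $\kappa>0$, and suppose that $\max_{|h|\le1}F(\rho,h)\ge\kappa H(\rho|\pi)$ for all $\rho$. Then the stationary lifted chain satisfies, for all $O(C)$ and $T>0$,

$$\mathbb E\,e^{T\mathcal O_T}\le\cosh(2)\,\big[\pi(e^{O/\kappa})\big]^{\kappa T}.\tag{7}$$

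*Proof.* We apply Wu's quadratic-form argument [20] after a change of scalar product; a different change was used for this purpose in [16]. Put

$$\Lambda=\kappa\ln\pi(e^{O/\kappa})=\max_\rho[\rho(O)-\kappa H(\rho|\pi)].$$

By the minimax theorem for continuous convex-concave functions on compact convex sets, there is a single $h$ with $|h|\le1$ such that $\rho(O)-F(\rho,h)\le\Lambda$ for all $\rho$.

Let $\tilde L=e^{-\sigma h}Le^{\sigma h}$. For a real function $u=(u^+,u^-)$,

$$2\langle u,\tilde Lu\rangle=\sum_\sigma\Big[\sum_ek_ee^{h(C')-h(C)}u^\sigma(C)u^\sigma(C')-\pi\big(W(u^\sigma)^2\big)\Big]+\pi\big[(\Gamma^+e^{-2h}+\Gamma^-e^{2h})u^+u^-\big].$$

Since $2u^+u^-\le(u^+)^2+(u^-)^2$, this is at most $-\sum_\sigma F((u^\sigma)^2\pi,h)$. Hence $\langle u,(\tilde L+O)u\rangle\le\Lambda\langle u,u\rangle$, which implies $\|e^{T(\tilde L+O)}\|\le e^{T\Lambda}$. The Feynman–Kac formula now gives

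$$\mathbb E\,e^{T\mathcal O_T}=\langle e^{\sigma h},e^{T(\tilde L+O)}e^{-\sigma h}\rangle\le\pi(\cosh2h)\,e^{T\Lambda}.\qquad∎$$

## IV. Explicit Level 2 for the intensive magnetization $m\in[-1,1]$

### A. Rate function at order $N$

In this section $\beta$ is fixed, and $\bar I_N$ is the Level 2 rate function for the empirical distribution of $M$ in the lifted chain. Let $r$ be a continuous positive probability density on $[-1,1]$, and put

$$w=\max(w^+,w^-),\qquad\psi(m)=\ln\Big[\tfrac12\sqrt{1-m^2}\,r(m)\Big].$$

The zeros of $d$ cut $[-1,1]$ into two or four intervals. On an interval where $d>0$, let $\hat\psi$ be the derivative of the least concave majorant of a primitive of $\psi$. Where $d<0$, use the greatest convex minorant instead. This is the isotonic regression of $\psi$ familiar from statistics [21].

**Theorem 1.** If the law of $M/N$ under $\bar\rho_N$ converges weakly to $r(m)\,\mathrm dm$, then

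$$\liminf_{N\to\infty}\frac{\bar I_N(\bar\rho_N)}N\ge\mathcal I(r)\equiv\int_{-1}^1\big[w(m)r(m)-e^{\hat\psi(m)}\big]\mathrm dm .$$

For $\bar\rho_N(M)\propto r(M/N)$, the limit exists and equals $\mathcal I(r)$.

*Proof.* For the magnetization chain, Eq. (6) reads

$$F=\bar\rho_N(W)-\sum_Mq(M+1)e^{h(M+2)-h(M)}-\tfrac12\bar\rho_N\big(|D|e^{-2h\,\mathrm{sgn}D}\big),$$

$$q(M+1)=\tfrac12e^{-\beta/N}\sqrt{\big[(N+1)^2-(M+1)^2\big]\bar\rho_N(M)\bar\rho_N(M+2)} .$$

(i) *Lower bound.* Let $\psi_n=\max(\psi,-n)$ and $\xi(m)=\int_{-1}^m(\hat\psi_n-\psi_n)$. By construction $\xi(m)d(m)\ge0$, and $\xi'$ is bounded and almost everywhere continuous. Choose

$$h(M)=\tfrac N2\xi(M/N)+\sqrt N\,d(M/N).$$

The last term of $F$ is then at most $\sqrt N$ in absolute value. In the middle term, bound the geometric mean of $\bar\rho_N(M)$ and $\bar\rho_N(M+2)$ by their arithmetic mean. Weak convergence gives

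$$\liminf F/N\ge\int(wr-e^{\psi+\xi'})\ge\int(wr-e^{\hat\psi_n}).$$

As $n\to\infty$, the primitives and their envelopes converge uniformly, so $\hat\psi_n\to\hat\psi$ almost everywhere. These functions are uniformly bounded above, and dominated convergence applies.

(ii) *Upper bound.* Take $\bar\rho_N(M)\propto r(M/N)$. Let $\chi$ be a step function that is nonincreasing where $d>0$, nondecreasing where $d<0$, and constant near each zero of $d$. Put

$$j(M+1)=2e^{\chi((M+1)/N)},\qquad j(\pm(N+1))=0,\qquad Q(M)=j(M-1)-j(M+1).$$

The tangent inequality $qe^x\ge j[1+x-\ln(j/q)]$ and a summation by parts give

$$F\le\bar\rho_N(W)+\sum j\Big(\ln\frac jq-1\Big)-\sum_M\Big[hQ+\tfrac12\bar\rho_N|D|e^{-2h\,\mathrm{sgn}D}\Big].$$

For large $N$, $Q$ is nonzero at a bounded number of sites. At these sites it is bounded and has the sign of $D$, and $\bar\rho_N|D|$ is bounded away from zero. The last sum is thus bounded below, uniformly in $h$ and $N$. The other two terms are Riemann sums, with at worst logarithmic singularities at $m=\pm1$. Therefore

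$$\limsup\bar I_N(\bar\rho_N)/N\le\int\big[wr+e^\chi(\chi-\psi-1)\big].$$

We may let $\chi\to\hat\psi$ almost everywhere, with a uniform upper bound. Indeed, each zero of $d$ is a local maximum or a local minimum for the prescribed monotonicity, so $\chi$ can be made constant near it by raising or lowering it on a vanishing neighbourhood.

It remains to check that $\int e^{\hat\psi}(\hat\psi-\psi)=0$. Where the envelope touches the primitive, $\hat\psi=\psi$ almost everywhere. On each remaining interval, $\hat\psi$ is constant and equal to the mean of $\psi$. ∎

### B. Comparison with detailed balance

The last decomposition and Jensen's inequality give $\int e^{\hat\psi}\le\int e^\psi=\int\sqrt{w^+w^-}\,r$. Since $w^-/w^+=e^{2V'}$, it follows that

$$\mathcal I(r)\ge\int\frac{(\sqrt{w^+}-\sqrt{w^-})^2}{1-e^{-|V'|}}\,r\;>\;\int(\sqrt{w^+}-\sqrt{w^-})^2\,r .$$

The right-hand side is the limit, along $\bar\rho_N(M)\propto r(M/N)$, of the detailed-balance rate function divided by $N$. At this scale the comparison of the two chains therefore has a definite sign, even though the lifted chain flips only half as many spins.

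## V. Sharp entropy bound in the space of the $2^N$ configurations

### A. Statement and consequences

**Theorem 2.** There is an absolute constant $N_0$ such that the following holds for all even $N\ge N_0$ and all $\beta\ge0$. Put

$$\lambda=\min\{1,Np(0)\},\qquad\kappa_\pm=\tfrac\lambda2\big(1\pm N^{-1/9}\big).$$

(i) The constant defined in (2) satisfies $\kappa_-\le\kappa_N\le\kappa_+$.

(ii) Eq. (7) holds with $\kappa=\kappa_-$. In particular, for every observable $O$, every $T>0$ and every $x$, the stationary chain satisfies

$$\mathbb P(\mathcal O_T\ge x)\le4\exp\Big(-\kappa_-T\,\sup_{k\ge0}\big[kx-\ln\pi(e^{kO})\big]\Big).$$

(iii) The maximum of $\mathcal V(O)/\pi(O^2)$ over nonzero centered observables lies between $1/\kappa_+$ and $1/\kappa_-$.

Let us describe three regimes.

(a) For $\beta\le1$, Lemma 1(c) below gives $Np(0)=2c(1)>1$, so $\kappa_N\to1/2$. The chain flips about $N/2$ spins per unit time. Thus $N$ flips are worth one independent sample in the Chernoff bound of every observable. For the detailed-balance chain, the densities $f=1+\epsilon M$ with $\epsilon\to0$ bound the analogous constant by $2\pi(W^+)/\pi(M^2)$. This tends to $1-\beta$ for $\beta<1$ and is of order $N^{-1/2}$ for $\beta=1$.

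(b) Let $\beta=1+\gamma\sqrt{(\ln N)/N}$ with $\gamma>0$ fixed. The region $|m|\le\tau$ of Lemma 1 carries almost all the mass, and there Stirling's formula gives

$$p(M)/p(0)=(1+o(1))\,e^{N[(\beta-1)m^2/2-m^4/12]}.$$

Summing over $M$ yields $Np(0)=N^{(1-3\gamma^2)/4+o(1)}$. Hence $\kappa_N\to1/2$ for $\gamma<1/\sqrt3$, and $\kappa_N\to0$ for $\gamma>1/\sqrt3$.

(c) For fixed $\beta>1$, we get $\kappa_N\sim Np(0)/2$. This is the transition-state value of the crossing rate between the two phases; compare the escape times of the one-dimensional zig-zag process in [22].

For the lower bounds, we fix $\rho$, which may be taken positive by continuity, and prove

$$Y\equiv2\max_{|h|\le1}F(\rho,h)\ge\lambda\big(1-N^{-1/9}\big)H(\rho|\pi).\tag{8}$$

The entropy has three significant parts: the arrangement of the spins at given $M$, the far tails of $M$, and the imbalance between the two signs of $M$. To obtain the sharp constant, we construct one function $h$ that accounts for all three at once.

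From now on, $A$ is an absolute constant that may change from line to line, and $N$ exceeds an absolute constant. We put

$$\delta=N^{-1/2}\ln N,\qquad\tau=4\sqrt\delta,\qquad\varepsilon=N^{-1/8}.$$

The following two lemmas are proved in Appendices A and B.

**Lemma 1.** If $\beta\le1+\delta$, then:

(a) $D(M)\ge1/\tau$ for $M\ge N\tau$, so that $M_*<N\tau$. Moreover $|D(M)|\le N\delta\tau$ for $|M|\le M_*$.

(b) $\ln(1/p(M))\le A\ln^2N+\frac45\Gamma^+(M)$ for $M\ge0$.

(c) $\pi(|M|)\le2N\tau$ and $c(M_*\pm1)\ge1/(A\tau)$.

If $\beta>1+\delta$, then:

(d) $p(0)\le N^{-3}e^{-2\beta}$.

**Lemma 2.** For $a>0$ and $0<s\le\frac12$, let $\eta(x)$ be $s\ln(x/a)$ truncated to $[-1,1]$, and put

$$\Psi(x)=\int_a^x2t^2\eta'(t)\,\mathrm dt,\qquad\Phi(x)=x^2\big(1-e^{-2\eta(x)}\big)-\Psi(x).$$

For all $x,x'>0$:

(a) $2xx'\big(e^{\eta(x')-\eta(x)}-1\big)\le\Psi(x')-\Psi(x)+2s(x'-x)^2$.

(b) $\Phi(x)\ge0$, and $\Phi(x)\ge(1-e^{-2}-s)x^2$ when $x\ge ae^{1/s}$. If $s=\frac12$, then $\Phi(x)\ge\frac13(x-a)^2$.

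(c) $\varphi(x,x')\equiv x^2\ln\frac{x^2}{x'^2}-x^2+x'^2\le(x-x')^2\big[2+\ln_+\frac{x^2}{x'^2}\big]$.

### B. Separating the magnetization from the other degrees of freedom

Let $\bar\rho$ be the law of $M$ under $\rho$, and put $g=\sqrt{\bar\rho/p}$. We first show that

$$H(\rho|\pi)\le e^{\beta/2N}I^{DB}(\rho)+H(\bar\rho|p).\tag{9}$$

Following Bauerschmidt and Bodineau [23], write $\pi=\int\nu(\mathrm d\phi)\,\pi_\phi$. Here $\pi_\phi(C)=e^{\phi M}/(2\cosh\phi)^N$ is a product measure, and $\nu$ has density $Z^{-1}(2\cosh\phi)^N$ with respect to the centered Gaussian of variance $\beta/N$. With $\mathrm{Ent}_\pi f=\pi(f\ln f)-\pi(f)\ln\pi(f)$,

$$\mathrm{Ent}_\pi f=\int\nu(\mathrm d\phi)\,\mathrm{Ent}_{\pi_\phi}f+\mathrm{Ent}_\nu\big(\pi_\phi(f)\big).$$

Both $\pi$ and $\pi_\phi$ are uniform at given $M$, so $\pi_\phi(f)=\pi_\phi(g^2)$. By Jensen's inequality, the second term is at most $H(\bar\rho|p)$.

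On two points with weights $q$ and $1-q$, the logarithmic Sobolev inequality [24] reads

$$\mathrm{Ent}(u^2)\le q(1-q)\frac{\ln(1-q)-\ln q}{1-2q}(u_1-u_0)^2 .$$

Its constant is at most $\sqrt{q(1-q)}$, because the logarithmic mean dominates the geometric mean. By tensorization,

$$\mathrm{Ent}_{\pi_\phi}f\le\sum_e\sqrt{\pi_\phi(C)\pi_\phi(C')}\,\big(\sqrt{f(C')}-\sqrt{f(C)}\big)^2 .$$

The $\nu$-average of the weight of $e$ is $Z^{-1}e^{\beta(M+1)^2/2N}=e^{\beta/2N}k_e$. This proves (9).

We now restrict to functions $h(M)$. On the step $(M,M+2)$ we abbreviate

$$c=c(M+1),\qquad g=g(M),\qquad g'=g(M+2),\qquad z=e^{h(M+2)-h(M)}.$$

Summing over the links of this step, define

$$X=2cgg'-2\sum_ek_e\sqrt{f(C)f(C')},\qquad\mathcal E=c(g'-g)^2+X .$$

Since $\sum_ek_ef(C)=cg^2$ and $\sum_ek_ef(C')=cg'^2$, the Cauchy–Schwarz inequality gives $0\le X\le2cgg'$. We also have $I^{DB}=\sum_{\rm steps}\mathcal E$ and

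$$2F=\sum_{\rm steps}\big[c(g^2+g'^2-2zgg')+zX\big]+\sum_Mp\,g^2\big[\Gamma^+(1-e^{-2h})+\Gamma^-(1-e^{2h})\big].\tag{10}$$

Our test functions will all vanish at $\pm M_*$. Then $2F=F_{\rm in}+F_++F_-$, where the three terms collect the contributions of $[-M_*,M_*]$, $[M_*,N]$ and $[-N,-M_*]$. The function $h$ can be chosen separately in these regions, and a region where $h=0$ contributes a nonnegative amount.

Eq. (10) is invariant under reflection of the spins combined with $h(M)\to-h(-M)$, so computations need only be written for $M\ge0$. For $M\ge0$, let $g_\pm(M)=g(\pm M)$ and $a_\pm=g_\pm(M_*)$. Let $\tilde p(M)=p(M)$, except that $\tilde p(0)=p(0)/2$. Define

$$R_\pm=\sum_{M\ge0}\tilde p\,(g_\pm-a_\pm)^2,\qquad R=R_++R_-,\qquad b_\pm^2=2\sum_{M\ge0}\tilde p\,g_\pm^2=1\pm\theta,$$

with $b_\pm>0$. The entropy of the imbalance $\theta$ is

$$H_2=\tfrac12\big[(1+\theta)\ln(1+\theta)+(1-\theta)\ln(1-\theta)\big].$$

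Its power series, and the triangle inequality in $L^2(2\tilde p)$, give respectively

$$\theta^2/2\le H_2\le\theta^2,\qquad(a_\pm-b_\pm)^2\le2R_\pm .\tag{11}$$

### C. Test functions for the outer regions $|M|\ge M_*$

Apply Lemma 2 with $a=a_+$, and take $h(M)=\eta(g(M))$ for $M\ge M_*$. Use Lemma 2(a) on each step of (10), and sum the increments of $\Psi(g)$ by parts. By (4) and $\Psi(a_+)=0$,

$$F_+\ge\sum_{\text{steps of }[M_*,N]}\big[(1-2s)c(g'-g)^2+zX\big]+\sum_{M>M_*}pD\,\Phi(g).\tag{12}$$

We use this construction in three ways.

(i) The choice $s=\frac12$ gives

$$\sum_{M>M_*}pD\,(g-a_+)^2\le3Y.\tag{13}$$

(ii) Keep $s=\frac12$, but set $h=0$ beyond some $M_1>M_*$. The step $(M_1,M_1+2)$ contributes at least $c(M_1+1)g(M_1)^2(1-e^{-2h(M_1)})$. Together with the switching term at $M_1$ and the boundary term of the summation by parts, this gives $c(M_1-1)\Phi(g(M_1))$. All other terms are nonnegative.

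For $0\le M_1<M_*$, take $h=-\eta(g)$ on $[M_1,M_*]$ and $h=0$ elsewhere. Since $D\le0$ there, the same computation read from right to left gives $c(M_1+1)\Phi(g(M_1))$. In both cases the conductance equals $p(M_1)W(M_1)$, so

$$p(M)W(M)\,(g(M)-a_+)^2\le3Y\qquad\text{for all }M\ge0.\tag{14}$$

We can sum (14) over all $M\ge0$ using (3). When $\beta\le1+\delta$, we instead use (14) for $M<N\tau$, and (13) with Lemma 1(a) for $M\ge N\tau$. This yields

$$R\le Ae^\beta Y\ \text{ for all }\beta,\qquad R\le A\tau Y\ \text{ for }\beta\le1+\delta.\tag{15}$$

(iii) Take $s=\varepsilon$ in (12). With $\ell=|\ln(g'/g)|$ we have $1-z\le\varepsilon\ell$ and $gg'\ell^2\le(g'-g)^2$. Since $X\le2cgg'$,

$$(1-z)X\le\varepsilon(1+\ell^2/4)X\le\varepsilon\,\mathcal E .$$

Lemma 2(b) and $1-e^{-2}-\varepsilon\ge\frac45$ then give

$$F_++F_-\ge(1-3\varepsilon)\sum_{\rm outer}\mathcal E+\Sigma,\qquad\Sigma\equiv\frac45\sum_\pm\ \sum_{M>M_*:\ g_\pm\ge a_\pm e^{1/\varepsilon}}p\,g_\pm^2D .\tag{16}$$

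### D. Test function for the barrier region $|M|\le M_*$

Let $G(x)=1-\cosh x+\theta\sinh x$, and let $x_\theta$ be $\operatorname{artanh}\theta$ truncated to $[-2,2]$. Then

$$|x_\theta|\le3|\theta|,\qquad G(x_\theta)\ge H_2 .$$

Indeed, without truncation $G(x_\theta)=1-\sqrt{1-\theta^2}$, which dominates $H_2$ by comparison of second derivatives. For $\tanh2\le\theta\le1$, the affine function $\theta\mapsto G(2)$ dominates the convex function $H_2$ at both endpoints, because $1-e^{-2}>\ln2$. Negative $\theta$ is symmetric.

Recall that $2c(1)=Np(0)$, and set

$$x=\frac{\lambda}{2c(1)}\,x_\theta,\qquad J_\pm=c(1)\big(e^{\mp x}-1\big).$$

The function $G$ is concave with $G(0)=0$, and $\lambda\le2c(1)$. Therefore

$$-J_+b_+^2-J_-b_-^2=2c(1)G(x)\ge\lambda H_2,\qquad|J_\pm|\le A\lambda|\theta| .\tag{17}$$

Suppose first that $M_*>0$. Define $h$ by $e^{\mp2h(\pm M)}=y_\pm(M)$, where

$$y_\pm(M)=1+\frac{J_\pm}{c(M+1)}\ \text{ for }0\le M<M_*,\qquad y_\pm(M_*)=1 .$$

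The two definitions agree at $M=0$, where $h=x/2$. Since $c(M+1)\ge c(1)$, the number $y_\pm(M)$ lies between $1$ and $e^{\mp x}$. Hence $|h|\le1$.

On each step of $[0,M_*]$, write

$$g^2+g'^2-2zgg'=(g-zg')^2+(1-z^2)g'^2,\qquad z^2=y_+(M)/y_+(M+2).$$

Apart from the squares, the coefficient of $g(M)^2$ in $F_{\rm in}$, for $0<M\le M_*$, is

$$\frac{c(M+1)[y_+(M)-1]-c(M-1)[y_+(M-2)-1]}{y_+(M)} .$$

It vanishes for $M<M_*$ and equals $-J_+$ for $M=M_*$. There is no such term at $M=0$, because $D(0)=0$. Adding the reflected side, we obtain the identity

$$F_{\rm in}=\mathcal S-J_+a_+^2-J_-a_-^2,$$

where $\mathcal S\ge0$ is the sum of $c(g-zg')^2+zX$ over the steps of $[0,M_*]$, plus its reflected counterpart.

By (11), $|a_\pm^2-b_\pm^2|\le4\sqrt R+2R$. Combining this with (17) and $|\theta|\sqrt R\le\varepsilon\theta^2+R/\varepsilon$ gives, for every $\beta$,

$$F_{\rm in}\ge\mathcal S+\lambda\big[(1-A\varepsilon)H_2-AR/\varepsilon\big].\tag{18}$$

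If $M_*=0$, then $F_{\rm in}=\mathcal S=0$ and $a_+=a_-$. Eq. (11) then gives $H_2\le AR$, so (18) still holds.

For $\beta\le1+\delta$ we also need to recover the inner part of $I^{DB}$ from $\mathcal S$. We have $|z-1|\le A|y_+(M)-y_+(M+2)|$. For $M+2<M_*$, Eqs. (3), (4), (17) and Lemma 1(a) give

$$|y_+(M)-y_+(M+2)|=\frac{|J_+|}{c(M+1)}\,\frac{|D(M+2)|}{W(M+2)}\le A|\theta|\delta\tau .$$

On the last step, this difference is at most $A|\theta|/c(M_*-1)\le A\tau$, by Lemma 1(c). In particular $z\ge1-\varepsilon$ on all these steps. Moreover $\sum cg'^2=\sum_{0<M\le M_*}\bar\rho\,W^-\le N$ and $a_+^2\le4+4R$, so

$$\sum c(z-1)^2g'^2\le A\theta^2\Big[N\delta^2\tau^2+\frac{a_+^2}{c(M_*-1)}\Big]\le A\tau(H_2+R).$$

The inequality $(g-zg')^2\ge(1-\varepsilon)(g-g')^2-\varepsilon^{-1}(z-1)^2g'^2$ now yields

$$\mathcal S\ge(1-\varepsilon)\sum_{\rm inner}\mathcal E-\frac{A\tau}\varepsilon(H_2+R).\tag{19}$$

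### E. Entropy of the magnetization and end of the lower bound

We have the exact decomposition

$$H(\bar\rho|p)=H_2+\sum_\pm\sum_{M\ge0}\tilde p\,\varphi(g_\pm,b_\pm).$$

The function $u\mapsto\sum\tilde p\,\varphi(g_\pm,u)$ is minimal at $b_\pm$. We therefore obtain an upper bound by replacing $b_\pm$ with $u_\pm=\max(a_\pm,b_\pm)$. By (11) and the definition of $b_\pm$,

$$\sum_{M\ge0}\tilde p\,(g_\pm-u_\pm)^2\le4R_\pm,\qquad g_\pm^2(M)/u_\pm^2\le1/p(M).\tag{20}$$

We now apply Lemma 2(c) in the two ranges of temperature.

*Case $\beta\le1+\delta$.* Where $g_\pm<u_\pm e^{1/\varepsilon}$, the logarithm in Lemma 2(c) is at most $2/\varepsilon$. Elsewhere we bound it by (20) and Lemma 1(b), and use $(g_\pm-u_\pm)^2\le g_\pm^2$ in the term containing $\Gamma^+$. With (9), this gives

$$H(\rho|\pi)\le e^{1/N}\big(I^{DB}+H_2+\Sigma\big)+AR/\varepsilon .$$

On the other hand, take the function $h$ that equals the choice of Section V.C(iii) in the outer regions and that of Section V.D in the barrier region. Both $\mathcal S$ and the right-hand side of (16) are nonnegative, so multiplying them by $\lambda\le1$ preserves the lower bounds. Eqs. (16), (18) and (19) give

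$$Y\ge\lambda\Big[\Big(1-\frac{A\tau}\varepsilon\Big)\big(I^{DB}+H_2+\Sigma\big)-\frac{AR}\varepsilon\Big].$$

Since $R\le A\tau Y$, we conclude that $\lambda H(\rho|\pi)\le(1+A\tau/\varepsilon)Y$. This proves (8), because $\tau/\varepsilon=4N^{-1/8}\sqrt{\ln N}$.

*Case $\beta>1+\delta$.* Here we use the crude bound $\ln(1/p)\le N(1+\beta)$. Eqs. (9), (15), (20) and $I^{DB}\le Y$ give

$$H(\rho|\pi)\le H_2+ANe^{2\beta}Y .$$

Eq. (18), with $h=0$ in the outer regions, gives

$$\lambda(1-A\varepsilon)H_2\le\big(1+A\lambda e^\beta/\varepsilon\big)Y .$$

By Lemma 1(d), $\lambda\le N^{-2}e^{-2\beta}$. Hence $\lambda H(\rho|\pi)\le(1+A\varepsilon)Y$, and (8) holds again.

Eq. (8) and Proposition 1 give $\kappa_N\ge\kappa_-$. Proposition 2, applied to $k\kappa_-O$, and Markov's inequality give part (ii) of Theorem 2.

### F. Matching upper bound

The definition of $\kappa_N$ implies $\mu(k)\le\kappa_N\ln\pi(e^{kO/\kappa_N})$. Expanding to second order in $k$ gives, for centered $O$,

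$$\mathcal V(O)/\pi(O^2)\le1/\kappa_N .\tag{21}$$

Appendix C shows that

$$\mathcal V(O)/\pi(O^2)\ge\tfrac2\lambda(1-A\tau)\tag{22}$$

for $O=S_1-S_2$ when $\lambda=1$, and for $O=\mathrm{sgn}\,M$ when $\lambda<1$. Eqs. (21) and (22) give $\kappa_N\le\kappa_+$ and part (iii). This completes the proof of Theorem 2. ∎

## VI. Conclusion

For the rates of [7], the worst-case efficiency of the lifted Curie–Weiss chain is set by the slower of two mechanisms: the renewal of individual spins and the passage through zero magnetization. The same constant governs small fluctuations, large deviations and finite-time Chernoff bounds. For time averages, lifting removes the critical slowing down of every observable, and slowing down only begins at $\beta-1\simeq\sqrt{(\ln N)/(3N)}$.

These results concern time averages. They do not assert a rate of entropy decay for the law at a fixed time, and we have not tried to optimize $N_0$ or the error $N^{-1/9}$.

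## Appendix A: Equilibrium estimates (proof of Lemma 1)

The standard entropy bounds on binomial coefficients give

$$\frac{2^Ne^{-NV(m)}}{N+1}\le Zp(M)\le2^Ne^{-NV(m)}.\tag{A1}$$

Since $V(0)=0$, it follows that

$$(N+1)^{-2}e^{-N[V(m)-\min V]}\le p(M)\le(N+1)e^{-NV(m)}.\tag{A2}$$

For $0\le m\le1$ and $\beta\le2$, the power series of $d$ and $V$, together with $\ln2-\frac12<\frac15$, give

$$d(m)\ge(1-\beta)m+\frac{\beta^2(3-\beta)}6m^3,\qquad\frac{m^4}{12}\le V(m)-\frac{1-\beta}2m^2\le\frac{m^4}5 .$$

For $\beta\le1$, we deduce that $d\ge m^3/3$, that $\min V=0$, and that

$$\tfrac45d-V\ge m^3\Big[\tfrac4{15}(1-\beta+\beta^2)-\tfrac15\Big]\ge0 .$$

For $1<\beta\le1+\delta$, we have $d\ge-\delta m+m^3/3$, $V\le m^4/5$ and $\min V\ge-3\delta^2/4$. If $m\ge\tau$, then $\delta\le m^2/16$, so $d\ge m^3/4$ and $V\le\frac45d$. If $m<\tau$, then $NV\le N\tau^4/5$. Since $N\tau^4=256\ln^2N$, parts (a) and (b) follow from these bounds and (A2).

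For $\beta\le1+\delta$ and $|m|\ge\tau$, we have $V\ge m^4/20$. By (A2), the event $|M|\ge N\tau$ has probability at most $1/N$. This gives $\pi(|M|)\le2N\tau$ and $\max p\ge1/(AN\tau)$. By (3),

$$c(M_*+1)=\max_Mp(M)W(M)\ge1/(A\tau).$$

Finally, $c(M_*-1)/c(M_*+1)=W^-(M_*)/W^+(M_*)\ge e^{-2\beta}$. This proves (c).

For (d), note that $p(0)$ decreases with $\beta$. At $\beta=1+\delta$, choose a lattice point with $\delta\le m^2\le2\delta$. There $V(m)\le-\delta^2/10$, so (A1) gives

$$p(0)\le p(0)/p(Nm)\le(N+1)e^{-(\ln^2N)/10}.$$

This suffices for $1+\delta<\beta\le2$. For $\beta\ge2$, use $p(0)\le2^Ne^{-\beta N/2}\le e^{-\beta N/8}$. ∎

## Appendix B: Elementary inequalities (proof of Lemma 2)

(a) Put $\Delta=\eta(x')-\eta(x)$. Since $0\le\eta'(t)\le s/t$, for either order of $x$ and $x'$ we have

$$2xx'\Delta-[\Psi(x')-\Psi(x)]=\int_x^{x'}2(xx'-t^2)\eta'(t)\,\mathrm dt\le s\int_x^{\sqrt{xx'}}2(xx'-t^2)\frac{\mathrm dt}t .$$

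The right-hand side equals $s[xx'\ln(x'/x)-xx'+x^2]$. It is at most $s(x'-x)^2$, because $\ln(x'/x)\le x'/x-1$. With $\ell=|\ln(x'/x)|$ we have $|\Delta|\le s\ell$, so

$$2xx'(e^\Delta-1-\Delta)\le4xx'(\cosh s\ell-1)\le4s^2xx'(\cosh\ell-1)=2s^2(x'-x)^2 .$$

Add the two estimates and use $2s^2\le s$.

(b) Where $\eta$ is not truncated, put $t=x^2/a^2$. Then

$$\Phi=a^2\big[(1-s)t+s-t^{1-s}\big]\ge0,$$

and this equals $\frac12(x-a)^2$ for $s=\frac12$. For $x\ge ae^{1/s}$ we have $\Psi\le sx^2$, so $\Phi\ge(1-e^{-2}-s)x^2\ge x^2/3$. For $x\le ae^{-1/s}$ the function $\Phi$ is decreasing, so $\Phi(x)\ge\Phi(ae^{-1/s})\ge0$. When $s=\frac12$, this last value is $\frac12a^2(1-e^{-2})^2\ge a^2/3$.

(c) By homogeneity take $x'=1$. The right-hand side minus the left-hand side vanishes at $x=1$. Its derivative is $4(x-1-x\ln x)\le0$ for $x<1$, and $4(x-1-\ln x)+2(x+1/x-2)\ge0$ for $x>1$. ∎

## Appendix C: Asymptotic variances of the two slow observables

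### 1. Difference of two spins, for $\lambda=1$

By Lemma 1(d), we have $\beta\le1+\delta$. For $O=S_1-S_2$, direct computation gives $L^*O=-e^{-\sigma\beta M/N}O$. Let $v=\int_0^\infty e^{tL}O\,\mathrm dt$, so that $-Lv=O$.

When $S_1=S_2$, exchange symmetry gives $e^{tL}O=0$. When $S_1\ne S_2$, one of these two spins can flip in either copy, at a rate at least $e^{-\beta}$. Hence $|e^{tL}O|\le2\exp(-te^{-\beta})$ and $|v|\le2e^\beta$. Now

$$\pi(O^2)=\langle-L^*O,v\rangle=\langle e^{-\sigma\beta M/N}O,v\rangle,$$

which differs from $\langle O,v\rangle$ by at most $A\tau$, by Lemma 1(c). Moreover $\pi(O^2)=2-2\pi(S_1S_2)\ge2-2\pi(M^2)/N^2\ge1$. Eq. (5) gives (22).

### 2. Sign of the magnetization, for $\lambda<1$

Here $\lambda=2c(1)$. For $O=\mathrm{sgn}\,M$, put $K(M+1)=\sum_{M'>M}p(M')O(M')$. This function is even and vanishes at $\pm(N+1)$. As in Appendix C of [7], we specify $v$ through its increments along the ladder:

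$$v^+(M+2)-v^-(M)=\frac{2K(M+1)}{c(M+1)},\qquad v^-(M)-v^+(M)=-\frac{K(M-1)+K(M+1)}{p(M)W(M)} .$$

Substitution gives $-pLv=K(M-1)-K(M+1)=pO$ in both copies. Summing by parts in $\mathcal V(O)=\sum_MpO\,(v^++v^-)$, we obtain

$$\mathcal V(O)=\sum_{\rm steps}\frac{4K^2}c-\sum_M\frac{[K(M-1)+K(M+1)]^2}{p(M)W(M)}\ge\sum_M\sum_\pm2K(M\pm1)^2\Big[\frac1{c(M\pm1)}-\frac1{p(M)W(M)}\Big],$$

where the terms at $\pm(N+1)$ are omitted. Every term is nonnegative, because $p(M)W(M)=\max_\pm c(M\pm1)$. Keeping only the sites $0<|M|\le M_*$,

$$\mathcal V(O)\ge\sum_{0<M\le M_*}4K(M-1)^2\Big[\frac1{c(M-1)}-\frac1{c(M+1)}\Big].$$

For $M>0$ we have $K(M-1)=\frac12-\sum_{0\le M'<M}\tilde p(M')$, and therefore $4K(M-1)^2\ge1-4\sum_{0\le M'<M}p(M')$. The sums telescope, and we find

$$\mathcal V(O)\ge\frac1{c(1)}-\frac1{c(M_*+1)}-\sum_{0\le M<M_*}\frac4{W(M)} .$$

For $\beta\le1+\delta$, the subtracted terms are at most $A\tau$, by (3) and Lemma 1(a,c). For $\beta>1+\delta$, they are at most $Ae^\beta$, by (3) and $\max p\ge1/(N+1)$, while $\lambda\le N^{-2}e^{-2\beta}$. In both cases $\mathcal V(O)\ge\frac2\lambda(1-A\tau)$. Since $\pi(O^2)\le1$, Eq. (22) follows. ∎
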